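\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Dbar}{\overline{\mathrm{D}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\wbeta}{\underline{\beta}}
\newcommand{\Gev}{\mathcal{G}^\delta_{\wbeta}(\calS;\D)}
\newcommand{\realiz}[1]{\mathrm{R}(#1)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Exponential Expressivity of ReLU$^k$ Neural Networks\\
via Maxima of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Opschoor and Schwab that neural
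networks with ReLU and ReLU$^2$ activations approximate weighted
$\delta$-Gevrey functions with point singularities at an exponential rate in
$H^1(\D)$, for polytopes $\D\subset\R^d$, $d=2,3$. Away from the singular points,
the network is the maximum of finitely many penalized Taylor polynomials.
A threshold made of two neurons imposes homogeneous boundary values exactly.
No finite element theory and no partition of unity is used.

We recover all assertions of the theorem for $\delta\ge 1-1/d$, which includes the
weighted analytic class and all larger Gevrey classes. For $0<\delta<1-1/d$ we
show that the theorem is false as stated, and we prove it with the smallest
possible exponent in the size bound.
\end{abstract}

%=====================================================================
\section{Introduction}
\label{sec:intro}
%=====================================================================

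Deep neural networks (NNs) are increasingly used as trial functions for partial
differential equations. Solutions of such equations are often smooth except at
finitely many points, for instance the corners of a polygon. The $hp$-Finite
Element Method approximates them at exponential rates, and NNs are known to
inherit these rates because they can emulate $hp$-finite element (FE) spaces.

Much of the effort in $hp$-approximation goes into making local polynomials
match across interfaces and vanish on the boundary. An NN has cheaper means of
achieving both, since it can take maxima and thresholds. In this paper we use
these two operations to derive the exponential rates directly from Taylor's
formula.

\subsection{Previous Work}

\subsubsection{Networks Built from $hp$-Finite Elements}

Exponential convergence of the $hp$-method for corner singularities goes back to
Guo and Babu\v{s}ka \cite{GB1986}. It was transferred to ReLU NNs in
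\cite{OPS2020} for $d=1$ and in \cite{MOPS2023} for $d=2,3$, with networks larger
than the dimension of the FE space.

Our subject is the main result of Opschoor and Schwab \cite[Thm.~5.1]{OS2024}.
For a weighted $\delta$-Gevrey function and $p\in\N$, it asserts the existence of
an NN with ReLU and ReLU$^2$ activations, of depth $O(\log(p+1))$ and size
$O(p^{d+1/\delta})$, which preserves zero boundary values. Its $H^1$-error is
$O(\exp(-bp^{1/\delta}))$ if $\delta\ge1$ and
$O(\Gamma(p^{1/\delta})^{-b(1-\delta)})$ if $0<\delta<1$.

The proof in \cite{OS2024}, the only one we know of, builds on three substantial
results. These are the $hp$-approximation theorem of Feischl and Schwab on
geometric simplicial meshes \cite{FS2020}, the emulation of hat functions on
arbitrary regular triangulations \cite{LODSZ2023}, and an emulation of
high-order Lagrange bases which refines that of \cite{HX2023}.

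\subsubsection{Taylor Polynomials, Maxima and Truncations}

Our ingredients have precedents in several fields. Local Taylor polynomials,
joined by a partition of unity, are the basis of the NN constructions in
\cite{Yarotsky2017,GKP2020}. Approximation by a maximum of \emph{quadratic}
minorants is the idea behind max-plus methods in optimal control
\cite{AGL2008,GMQ2011}. Closest to our construction are the lower
approximations of smooth functions over a covering net in
\cite[Sect.~5.2]{Balazs2025}; see also \cite{PK2026} for algebraic rates in
Sobolev norms. We use minorants of high degree, on a scale which shrinks towards
the singular points. They have the form of the regularized Taylor models of
high-order optimization \cite{Nesterov2021}.

Taylor's formula along paths in a nonconvex region is due to Whitney
\cite{Whitney1934}. Our treatment of boundary values uses the classical device of
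testing a Laplacian in $L^1$ with a truncation, as in \cite{BG1989}. Exact
emulations of polynomials and of maxima are known from \cite{LTY2020} and
\cite{ABMM2018}. Our lower bound counts sign patterns, as in
\cite{Yarotsky2017}, and uses translations to handle an integral norm, as in
\cite{Siegel2023}.

\subsection{Contributions}

We prove the theorem of \cite{OS2024} by means of the function
\begin{equation}
\label{eq:idea}
w(x)=\max_{z\in Z}\Big\{T_z(x)-2B\Big(\frac{|x-z|}{h(z)}\Big)^{k}\Big\}.
\end{equation}
Here $k$ is even, $T_z$ is the Taylor polynomial of degree $k-1$ of the target
$u$ at $z$, and $Z$ is a finite set with local spacing at most $h/4$, where $h$ is
proportional to the distance from the singular points. The penalty is twice a
bound for the Taylor remainder. Every polynomial in \eqref{eq:idea} therefore lies
below $u$, and it can attain the maximum only close to its own center. There,
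both its value and its gradient are exponentially accurate.

This observation replaces all three results listed above. Since $w$ is
automatically continuous, we need no conforming mesh, no projector and no
interface correction. A cut-off at the singular points and a threshold for the
boundary values complete the proof of Thm.~\ref{thm:main}. Apart from Taylor's
formula, it uses only textbook facts on Sobolev spaces.

For $\delta\ge1-1/d$ we obtain the depth, size, error and boundary assertions of
\cite[Thm.~5.1]{OS2024} in full. For $0<\delta<1-1/d$ our size bound is
$Cp^{d/\delta}$, which exceeds the bound $Cp^{d+1/\delta}$ stated there. This
cannot be avoided: by Prop.~\ref{prop:lower}, \emph{the statement of
\cite{OS2024} is false in that range}, and so is its analogue with any exponent
below $d/\delta$. The correction does not concern functions which actually are
singular, because for $\delta<1$ all members of the class are entire.

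\subsection{Layout}

Sect.~\ref{sec:reg} defines the function classes and draws two consequences from
the definition. Sect.~\ref{sec:nn} counts the weights needed for a maximum of
polynomials. Sect.~\ref{sec:appr} analyzes \eqref{eq:idea} and the threshold.
The main theorem and, separately, the lower bound are proved in
Sect.~\ref{sec:main}. Sect.~\ref{sec:concl} comments on the scope of the method.

%=====================================================================
\section{Regularity of Functions with Point Singularities}
\label{sec:reg}
%=====================================================================

Let $\D\subset\R^d$, $d=2,3$, be a bounded polytopal domain. Thus $\D$ is
connected and is the interior of a finite union of closed $d$-simplices. For
$d=2$ it is a polygon, bounded by disjoint simple closed curves. For $d=3$ we do
not require a Lipschitz boundary; Sobolev embeddings into Lebesgue spaces hold on
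$\D$ because they hold on each simplex. There is $\Lambda\ge1$ such that any
$x,z\in\Dbar$ are joined by a polygonal path of length at most $\Lambda|x-z|$,
each segment of which lies in one simplex.\footnote{Let $x\in K$ and $z\in K'$ for
two of the simplices. If $K\cap K'=\emptyset$, then $|x-z|$ is bounded below, and
we follow a chain of intersecting simplices. Otherwise we pass through the point
of $K\cap K'$ nearest to $x$ and use $\dist(x,K\cap K')\le C\dist(x,K')$ for
$x\in K$. To see this inequality, use the maximum norm. The left side is convex
and the right side is affine on the simplices of a finite subdivision of $K$, so
only finitely many vertices have to be checked, and both sides have the same
zeros in $K$.}

Let $\calS\subset\partial\D$ be a finite, nonempty set of singular points, and put
$r_c(x)=|x-c|$ and $r=\min_{c\in\calS}r_c$. We write $\nabla^ju$ for the tensor of
derivatives of order $j$ and $|\nabla^ju|$ for its Euclidean norm.

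\subsection{Weighted Sobolev Spaces and Gevrey Classes}

As in \cite[Sect.~2]{OS2024}, all target functions $u$ are smooth on
$\Dbar\setminus\calS$, that is, their derivatives extend continuously to this
set. (On a Lipschitz domain this follows from \eqref{eq:gevrey} below.)
Up to a null set, $\D$ is divided into open sets $\D_0$ and $\omega_c$,
$c\in\calS$, with $\overline{\omega_c}\cap\calS=\{c\}$. For
$\wbeta=(\beta_c)_{c\in\calS}$ and $j\in\N_0$, let
\[
|u|^2_{N^j_{\wbeta}(\D)}=|u|^2_{H^j(\D_0)}+\sum_{c\in\calS}\sum_{|\alpha|=j}
\big\|r_c^{\max\{\beta_c+j,0\}}D^\alpha u\big\|^2_{L^2(\omega_c)}.
\]
For $\delta>0$, the class $\Gev$ consists of those $u$ for which there is $C_u>0$
with\footnote{In \cite{OS2024} the weighted spaces are described as closures of
$C_0^\infty(\D)$. Read literally, this would leave only $u=0$ when $\delta\le1$.
Since zero boundary values are a separate hypothesis there, we impose no
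vanishing condition. Our upper bounds hold under either reading.}
\begin{equation}
\label{eq:gevrey}
|u|_{N^j_{\wbeta}(\D)}\le C_u^{j+1}(j!)^\delta\qquad\text{for all }j\in\N_0.
\end{equation}
We assume only that $\beta_c<-1$ for all $c$, which covers the weights admitted
in \cite{OS2024}. We fix $0<\theta<1/4$ with $\beta_c\le-1-2\theta$ for all $c$.

Until the end of Sect.~\ref{sec:upper}, $u$ belongs to $\Gev$. The letter $C$
denotes constants depending only on $\D$, $\calS$, $\wbeta$, $\delta$ and $C_u$.
Since $r\le r_c\le\diam\D$, \eqref{eq:gevrey} implies
\begin{equation}
\label{eq:L2}
\|u\|_{H^1(\D)}+\|r^{1-2\theta}\nabla^2u\|_{L^2(\D)}\le C,
\qquad
\|r^j\nabla^ju\|_{L^2(\D)}\le C^{j+1}(j!)^\delta\quad(j\in\N_0).
\end{equation}

\subsection{Pointwise Bounds and Cut-off}

A crude pointwise bound will suffice, because exponentially small errors absorb
any fixed power of $r$.

\begin{proposition}
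\label{prop:pointwise}
There is a constant $1\le A\le C$ such that
\begin{equation}
\label{eq:pointwise}
|\nabla^ju(x)|\le A^{j+1}(j!)^\delta\,r(x)^{-j-2}
\qquad\text{for all }x\in\Dbar\setminus\calS,\ j\in\N_0.
\end{equation}
\end{proposition}

\begin{proof}
On $\D$, the function $\psi=\prod_{c}r_c$ is smooth and comparable to $r$, and
$|\nabla^i(\psi^{j+2})|\le C^{j+1}r^{j+2-i}$ for $i=0,1,2$. The embedding
$H^2(\D)\subset L^\infty(\D)$, the product rule and \eqref{eq:L2} give
\[
\|\psi^{j+2}\nabla^ju\|_{L^\infty(\D)}
\le C^{j+1}\sum_{i=j}^{j+2}\|r^i\nabla^iu\|_{L^2(\D)}
\le C^{j+1}(j!)^\delta. \qedhere
\]
\end{proof}

For $0<\eta\le1$ we define the cut-off function
\begin{equation}
\label{eq:chi}
\chi_\eta=\min\big\{1,\max\{0,\eta^{-2}r^2-1\}\big\}.
\end{equation}
It vanishes where $r\le\eta$, equals $1$ where $r\ge2\eta$, and satisfies
$|\nabla\chi_\eta|\le3/\eta$.

\begin{proposition}
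\label{prop:cutoff}
Let $1/\sigma=1/2+(1-\theta)/d$. Then $\|u\|_{W^{2,\sigma}(\D)}\le C$, and there is
a polynomial $q$ of degree at most $2|\calS|$ such that
\[
\|(1-\chi_\eta)(u-q)\|_{H^1(\D)}\le C\eta^\theta\qquad\text{for all }0<\eta\le1.
\]
If $u|_{\partial\D}=0$, then $q=0$ and $u\in H^1_0(\D)$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:L2} and H\"older's inequality, as
$r^{2\theta-1}\in L^{d/(1-\theta)}(\D)$. Sobolev's embedding then bounds $\nabla u$
in $L^s(\D)$, where $1/s=1/2-\theta/d$. For $d=3$ it bounds $u$ in $L^{s^*}(\D)$,
where $1/s^*=1/2-(1+\theta)/3$, and we take $q=0$. For $d=2$ it bounds $u$ in
$C^{0,\theta}(\Dbar)$, and we take the interpolant
$q=\sum_cu(c)\prod_{c'\ne c}r_{c'}^2/|c-c'|^2$, so that $|u-q|\le Cr^\theta$.

The set $U=\{x\in\D:r(x)<2\eta\}$ has measure at most $C\eta^d$. In both cases
H\"older's inequality gives
\[
\|\nabla(u-q)\|_{L^2(U)}+\eta^{-1}\|u-q\|_{L^2(U)}\le C\eta^\theta,
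\]
which implies the estimate. If $u|_{\partial\D}=0$, then $q=0$ by construction.
In that case $u$ is the $H^1$-limit of the functions $\chi_\eta u$. These are
continuous on $\Dbar$ and vanish on $\partial\D$, so they belong to $H_0^1(\D)$.
\end{proof}

%=====================================================================
\section{Neural Networks}
\label{sec:nn}
%=====================================================================

\subsection{Neural Network Definitions}

We use the network model of \cite[Def.~3.1]{OS2024}. An NN $\Phi$ of \emph{depth}
$L(\Phi)=L$ consists of matrices $A_\ell$, vectors $b_\ell$ and componentwise
activations $\varrho_\ell$, $\ell=1,\dots,L$. Its \emph{realization} is the map
$\realiz{\Phi}:x_0\mapsto x_L$, where $x_\ell=\varrho_\ell(A_\ell x_{\ell-1}+b_\ell)$.
The last activation $\varrho_L$ is the identity. Every other neuron applies either
$\rho(t)=\max\{0,t\}$ (ReLU) or $\rho^2(t)=\max\{0,t\}^2$ (ReLU$^2$). The
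\emph{size} $M(\Phi)$ is the number of nonzero entries of all $A_\ell$ and
$b_\ell$.

\subsection{NN Emulation of Maxima of Polynomials}

\begin{proposition}
\label{prop:nn}
Let $J,k,m\in\N$, and let $w$ be the maximum of $J$ polynomials on $\R^d$ of
degree at most $k$. Let $F:\R^{d+1}\to\R$ be computed from its arguments by at most
$m$ operations, each an affine function, the product or the maximum of two
numbers. Then there is an NN $\Phi$ with
\[
\realiz{\Phi}(x)=F(x,w(x)),\qquad L(\Phi)\le C\log_2(2kJ),\qquad M(\Phi)\le CJk^d,
\]
where $C$ depends only on $d$ and $m$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Consider a computation in stages, each of which produces a list
of numbers from the preceding list. A new entry is an affine function of $\nu$ old
entries, at cost $\nu+1$, or the product or maximum of two, at cost $1$. Store
each entry $y$ in the two neurons $\rho(y)$, $\rho(-y)$, and note that
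\begin{gather*}
y=\rho(y)-\rho(-y),\qquad \max\{y,z\}=\rho(y-z)+\rho(z)-\rho(-z),\\
4yz=\rho^2(y+z)+\rho^2(-y-z)-\rho^2(y-z)-\rho^2(z-y).
\end{gather*}
A stage thus takes two layers, one for the neurons on the right-hand sides and
one to store the results. Their size is at most a constant times the cost.

\textbf{Step 2.} Start from $1,x_1,\dots,x_d$. In stage
$i=1,\dots,\lceil\log_2k\rceil$, form each monomial of degree at most $2^i$ as a
product of two monomials of degree at most $2^{i-1}$. This costs
$\sum_i(2^i+1)^d\le Ck^d$. One affine stage of cost $CJk^d$ yields the $J$
polynomials. A binary tree of maxima yields $w$ in $\lceil\log_2J\rceil$ stages, at
cost $CJ$. Throughout we copy $x$, at cost $2d$ per stage. Finally, $F$ takes at
most $m$ stages of bounded cost.
\end{proof}

%=====================================================================
\section{Approximation by Maxima of Polynomials}
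\label{sec:appr}
%=====================================================================

Let $E\subset\Dbar\setminus\calS$ be measurable and $\eps>0$. We call a locally
Lipschitz function $w:\R^d\to\R$ \emph{$\eps$-close to $u$ on $E$} if
$|u-w|\le\eps$ everywhere on $E$ and $|\nabla(u-w)|\le\eps$ almost everywhere on
$E$. We write $\|f\|_{H^1(E)}^2=\int_E(|f|^2+|\nabla f|^2)$.

\subsection{The Case $\delta\ge1$}

The following proposition is the core of the proof.

\begin{proposition}
\label{prop:max}
Let $\delta\ge1$, $n\in\N$, $\eta=2^{-n}$ and $E=\{x\in\Dbar:r(x)\ge\eta\}$. There
are at most $Cn^{1+(\delta-1)d}$ polynomials of degree at most $8n$ whose maximum
$w$ is $C\eta^4$-close to $u$ on $E$.
\end{proposition}

\begin{proof}
We may assume $E\ne\emptyset$. Put
\[
k=8n,\qquad B=4A\eta^{-2},\qquad h(y)=\frac{r(y)}{2A\Lambda k^{\delta-1}},\qquad
t_z(x)=\frac{|x-z|}{h(z)}.
\]
Since $j!\le k^j$ for $j\le k$, \eqref{eq:pointwise} gives
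\begin{equation}
\label{eq:coeff}
\frac{|\nabla^ju(y)|}{j!}\le\frac{A}{r(y)^2}\,\big(2\Lambda h(y)\big)^{-j}
\qquad\text{for }y\in\Dbar\setminus\calS,\ 0\le j\le k.
\end{equation}
For $z\in E$, let $T_z$ be the Taylor polynomial of $u$ at $z$ of degree $k-1$.
We bound its remainder in Step~1, choose the centers in Step~2 and take the
maximum in Step~3.

\textbf{Step 1.} We claim that for $x,z\in E$ and $t=t_z(x)$,
\begin{align}
|(u-T_z)(x)|&\le Bt^k,\label{eq:rem0}\\
|\nabla(u-T_z)(x)|&\le kBt^{k-1}/h(z)\qquad\text{if }t\le1.\label{eq:rem1}
\end{align}
If $t\le1$, join $z$ to $x$ by a path in $\Dbar$ of length
$\ell\le\Lambda h(z)t\le r(z)/2$. At its points $y$ we have
$r(y)\ge r(z)/2\ge\eta/2$ and $2h(y)\ge h(z)$. Hence
$|\nabla^ku(y)|\le k!\,B(\Lambda h(z))^{-k}$ by \eqref{eq:coeff}. The derivatives
of $u-T_z$ of order less than $k$ vanish at $z$, and those of order $k$ are the
derivatives of $u$. Integrating $k-j$ times along the path gives
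\[
|\nabla^j(u-T_z)(x)|\le k!\,B\big(\Lambda h(z)\big)^{-k}\frac{\ell^{k-j}}{(k-j)!}.
\]
The cases $j=0,1$ yield \eqref{eq:rem0} and \eqref{eq:rem1}. If $t>1$, we apply
\eqref{eq:coeff} to $u(x)$ and to each term of $T_z$, and find
\[
|u(x)|+|T_z(x)|\le\frac B4\Big(1+\sum_{j<k}(t/2)^j\Big)\le Bt^k.
\]

\textbf{Step 2.} The set $E$ is covered by the shells
\[
\{x\in E:\ 2^i\eta\le r(x)=r_c(x)\le2^{i+1}\eta\},\qquad c\in\calS,\quad 0\le i\le Cn.
\]
Cover such a shell by at most $Ck^{(\delta-1)d}$ cubes of diameter
$2^i\eta/(8A\Lambda k^{\delta-1})$. In each cube which meets the shell, pick one
point of the shell. The chosen points form a set $Z\subset E$ with
$|Z|\le Cn^{1+(\delta-1)d}$, and
\begin{equation}
\label{eq:net}
\min_{z\in Z}t_z(x)\le1/4\qquad\text{for all }x\in E.
\end{equation}

\textbf{Step 3.} As $k$ is even, $P_z=T_z-2Bt_z^k$ is a polynomial of degree $k$.
Let $w=\max_{z\in Z}P_z$. By \eqref{eq:rem0},
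\begin{equation}
\label{eq:sandwich}
Bt_z^k\le u-P_z\le3Bt_z^k\qquad\text{on }E.
\end{equation}
With \eqref{eq:net}, this shows that $0\le u-w\le3B4^{-k}\le B2^{-k}=4A\eta^6$ on
$E$.

Now let $w$ be differentiable at $x\in E$, as it is almost everywhere. Choose
$z\in Z$ with $w(x)=P_z(x)$. Then $\nabla w(x)=\nabla P_z(x)$, because $w-P_z$ has
a minimum at $x$. The left inequality in \eqref{eq:sandwich} gives
$Bt_z(x)^k\le(u-w)(x)\le B2^{-k}$, that is, $t_z(x)\le1/2$. So \eqref{eq:rem1}
applies, and
\[
|\nabla(u-w)(x)|\le\frac{3kB\,t_z(x)^{k-1}}{h(z)}
\le Ck^\delta\eta^{-3}2^{-k}=Ck^\delta\eta^5\le C\eta^4. \qedhere
\]
\end{proof}

\subsection{The Case $0<\delta<1$}

Here a single polynomial is enough.

\begin{proposition}
\label{prop:entire}
Let $0<\delta<1$ and $n\in\N$. There is a polynomial $w$ of degree at most $n$
which is $C(n!)^{-(1-\delta)/2}$-close to $u$ on $\Dbar\setminus\calS$.
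\end{proposition}

\begin{proof}
Fix $z\in\D$. By \eqref{eq:pointwise}, $u$ is real analytic in $\D$, and its Taylor
series at $z$ defines an entire function. This function equals $u$ on the
connected set $\D$, and by continuity on $\Dbar\setminus\calS$. The term of degree
$j$ and its gradient are bounded on $\Dbar$ by $C^{j+1}(j!)^{\delta-1}$. Let $w$ be
the sum of the terms of degree at most $n$. The remainder and its gradient are
bounded by
\[
\sum_{j>n}C^{j+1}(j!)^{\delta-1}
\le(n!)^{-(1-\delta)/2}\sum_{j\ge0}C^{j+1}(j!)^{-(1-\delta)/2},
\]
and the last series converges.
\end{proof}

\subsection{Homogeneous Boundary Values}

If $u$ vanishes on $\partial\D$, an approximation of $u$ is small there. We can
therefore set its small values to zero, without locating the boundary.

\begin{proposition}
\label{prop:threshold}
Let $u|_{\partial\D}=0$, and let $w$ be $\eps$-close to $u$ on $E$. Then
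\[
\tilde w=\rho(w-\eps)-\rho(-w-\eps)
\]
vanishes on $E\cap\partial\D$, and $\|u-\tilde w\|_{H^1(E)}\le C(\eps+\sqrt\eps)$.
\end{proposition}

\begin{proof}
On $E\cap\partial\D$ we have $|w|\le\eps$ and thus $\tilde w=0$. Moreover,
$|\tilde w-w|\le\eps$, and $\nabla\tilde w=\mathbf 1_{\{|w|>\eps\}}\nabla w$ almost
everywhere. Hence, almost everywhere on $E$,
\[
|u-\tilde w|\le2\eps,\qquad
|\nabla(u-\tilde w)|\le\eps+\mathbf 1_{\{|u|\le2\eps\}}|\nabla u|.
\]
By Prop.~\ref{prop:cutoff}, the truncation $\tau=\max\{-2\eps,\min\{u,2\eps\}\}$
lies in $H^1_0(\D)$, and
\[
\int_{\{|u|\le2\eps\}}|\nabla u|^2=\int_\D\nabla u\cdot\nabla\tau
=-\int_\D\tau\,\Delta u\le2\eps\|\Delta u\|_{L^1(\D)}\le C\eps.
\]
The integration by parts is justified by density of $C_0^\infty(\D)$, since
$\Delta u\in L^\sigma(\D)$ and $H^1_0(\D)$ embeds into the dual of $L^\sigma(\D)$.
\end{proof}

%=====================================================================
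\section{NN Approximation of Weighted Gevrey Functions}
\label{sec:main}
%=====================================================================

\subsection{Exponential Expression Rates}
\label{sec:upper}

\begin{theorem}
\label{thm:main}
Let $\D\subset\R^d$, $d=2,3$, be a bounded polytopal domain, let $\beta_c<-1$ for
all $c\in\calS$, and let $\delta>0$ and $u\in\Gev$. There are
$b,\tilde b,C,\tilde C>0$, depending only on $\D$, $\calS$, $\wbeta$, $\delta$ and
$C_u$, with the following property. For every $p\in\N$ there is an NN $\Phi$ with
ReLU and ReLU$^2$ activations such that $L(\Phi)\le C\log_2(p+1)$ and
\begin{align}
M(\Phi)&\le Cp^{d+1/\delta},&
\|u-\realiz{\Phi}\|_{H^1(\D)}&\le C\exp(-bp^{1/\delta})&&\text{if }\delta\ge1,
\label{eq:main1}\\
M(\Phi)&\le Cp^{d/\delta},&
\|u-\realiz{\Phi}\|_{H^1(\D)}&\le C\,\Gamma(p^{1/\delta})^{-b(1-\delta)}
&&\text{if }\delta<1.
\label{eq:main2}
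\end{align}
If $u|_{\partial\D}=0$, then $\realiz{\Phi}|_{\partial\D}=0$.

In particular, for all $\delta\ge1-1/d$ we have $M(\Phi)\le Cp^{d+1/\delta}$, and
the error bounds in \eqref{eq:main1} and \eqref{eq:main2} are at most
\begin{equation}
\label{eq:main3}
\tilde C\exp\big(-\tilde b\,M(\Phi)^{\frac1{1+\delta d}}\big)
\qquad\text{and}\qquad
\tilde C\,\Gamma\big(M(\Phi)^{\frac1{1+\delta d}}\big)^{-\tilde b(1-\delta)},
\end{equation}
respectively.
\end{theorem}

\begin{proof}
Let $n=\lceil p^{1/\delta}\rceil$. Take $w$ from Prop.~\ref{prop:max} if
$\delta\ge1$ and from Prop.~\ref{prop:entire} if $\delta<1$. If
$u|_{\partial\D}=0$, let $\tilde w$ be given by Prop.~\ref{prop:threshold}.
Otherwise let $\tilde w=w$.

\textbf{Step 1.} Let $\delta\ge1$. With $\eta=2^{-n}$ and $E$ as in
Prop.~\ref{prop:max}, we have $\|u-\tilde w\|_{H^1(E)}\le C\eta^2$. Take $q$ from
Prop.~\ref{prop:cutoff} and set
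\[
v=(1-\chi_\eta)\,q+\chi_\eta\,\tilde w.
\]
As $\chi_\eta$ vanishes on $\Dbar\setminus E$,
\[
\|u-v\|_{H^1(\D)}
\le\|(1-\chi_\eta)(u-q)\|_{H^1(\D)}+C\eta^{-1}\|u-\tilde w\|_{H^1(E)}
\le C2^{-\theta n}.
\]
If $u|_{\partial\D}=0$, then $q=0$, and at each boundary point $\chi_\eta$ or
$\tilde w$ vanishes. So $v|_{\partial\D}=0$.

By \eqref{eq:chi} and $r^2=\min_c|x-c|^2$, the value $v(x)$ is computed from $x$
and $w(x)$ by a bounded number of affine operations, products and maxima. Apply
Prop.~\ref{prop:nn} with $k=8n$ and $J\le Cn^{1+(\delta-1)d}$. It realizes $v$ with
depth at most $C\log_2(n+1)$ and size at most $Cn^{1+\delta d}$. Since
$p^{1/\delta}\le n\le2p^{1/\delta}$, this gives the depth bound and
\eqref{eq:main1}, with $b=\theta\ln2$.

\textbf{Step 2.} Let $\delta<1$ and set $v=\tilde w$. Then
$\|u-v\|_{H^1(\D)}\le C(n!)^{-(1-\delta)/4}$. If $u|_{\partial\D}=0$, then $v$
vanishes on $\partial\D\setminus\calS$, and by continuity on $\partial\D$.
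Prop.~\ref{prop:nn} with $k=n$ and $J=1$ gives depth at most $C\log_2(n+1)$ and
size at most $Cn^d$. As $n!\ge\Gamma(p^{1/\delta})$, we obtain \eqref{eq:main2}
with $b=1/4$.

\textbf{Step 3.} The condition $\delta\ge1-1/d$ is equivalent to
$d/\delta\le d+1/\delta$. Under it, both cases give $M(\Phi)\le Cp^{d+1/\delta}$,
and so $1\le M(\Phi)^{1/(1+\delta d)}\le Cp^{1/\delta}$. This implies
\eqref{eq:main3}. For the second bound we use that $\ln\Gamma$ is continuous on
$[1,\infty)$ and that $\ln\Gamma(y)\sim y\ln y$ as $y\to\infty$.
\end{proof}

\subsection{A Lower Bound for $0<\delta<1$}

The proof of the theorem is complete. We now show that the exponent $d/\delta$ in
\eqref{eq:main2} cannot be lowered, even with constants depending arbitrarily on
$u$. For this we use the following consequence of the growth function bound for
piecewise polynomial networks \cite{BMM1998}, \cite[Thm.~8.8]{AB1999}. Fix a
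feedforward architecture with $L$ layers and $W$ adjustable weights and biases
(one bias for each neuron), whose activations consist of two polynomial pieces
of degree at most two. On any $N\ge W$ points, the indicators
$\mathbf 1_{\{f\ge0\}}$ of its realizations $f$ form at most
\begin{equation}
\label{eq:growth}
\exp\big(CWL(L+\ln N)\big)
\end{equation}
patterns, where $C$ is an absolute constant.

\begin{proposition}
\label{prop:lower}
Let $0<\delta<1$ and $0<\mu<d/\delta$. There is $u\in\Gev$ for which no constants
$b,C>0$ and NNs $\Phi_p$ satisfy, for all $p\in\N$,
\[
L(\Phi_p)\le C\log_2(p+1),\quad M(\Phi_p)\le Cp^\mu,\quad
\|u-\realiz{\Phi_p}\|_{L^2(\D)}\le C\,\Gamma(p^{1/\delta})^{-b(1-\delta)}.
\]
\end{proposition}

\begin{proof}
Suppose the contrary, and put $a=\delta\mu<d$. In this proof, constants are
independent of $n$ and $m$.

\textbf{Step 1.} We first make the constants uniform. Let $X$ be the Banach space
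of smooth functions on a fixed open ball containing $\Dbar$ for which
$\|u\|_X=\sup_\alpha\|D^\alpha u\|_{L^\infty}$ is finite. Their restrictions to
$\D$ belong to $\Gev$. Let $\calF_{j,n}$ be the set of realizations of NNs of depth
at most $j\log_2n$ and size at most $jn^a$. The sets
\[
X_j=\big\{u\in X:\ \dist_{L^2(\D)}(u,\calF_{j,n})\le jn^{-n/j}
\text{ for all integers }n\ge2\big\},\qquad j\in\N,
\]
are closed. By our assumption with $p=\lceil n^\delta\rceil$ and Stirling's
formula, they cover $X$. By Baire's theorem, one of them contains a ball. Every
element of the unit ball of $X$ is a fixed multiple of a difference of two
elements of that ball. A multiple of a difference of two realizations is obtained
by running the NNs in parallel, after padding the shallower one by means of
$y=\rho(y)-\rho(-y)$. Hence the unit ball lies in $X_j$ for some larger $j$, which
we now fix.

\textbf{Step 2.} We produce many sign patterns. Let $m$ be large, and let $G$ be
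the equispaced grid of $m^d$ points in a fixed closed axis-parallel cube in $\D$.
For $s\in\{\pm1\}^G$, let $u_s$ be the tensor product Lagrange interpolant of $s$.
Each Lagrange basis polynomial is a product of fewer than $dm$ affine functions
with coefficients bounded by $Cm$. Therefore $\|u_s\|_X\le H:=m^{C_0m}$ for some
$C_0\ge1$. Apply Step~1 to $u_s/H$ with $n=C_1m$, for a sufficiently large fixed
$C_1\in\N$. This gives $f_s\in\calF_{j,n}$ with $\|u_s-f_s\|_{L^2(\D)}\le H^{-d}$.

Let $\xi$ be uniformly distributed in $[0,1/(2dH)]^d$. For large $m$ and all
$y\in G$ we have $y+\xi\in\D$ and $|u_s(y+\xi)-s_y|\le1/2$. By Chebyshev's
inequality, the probability that $|(u_s-f_s)(y+\xi)|\ge1/2$ for some $y\in G$ is
at most $4m^d(2dH)^dH^{-2d}$, which is below $1/2$ for large $m$. Averaging over
$s$, we find a single $\xi$ such that, for at least half of all $s$, we have
$s_yf_s(y+\xi)>0$ for every $y\in G$. Thus $\calF_{j,n}$ has at least $2^{m^d-1}$
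sign patterns on $G+\xi$.

\textbf{Step 3.} The NNs defining $\calF_{j,n}$ have depth at most $C\ln m$ and
size at most $Cm^a$. A hidden neuron whose incoming weights and bias all vanish
outputs zero and can be deleted, so we may assume that there are at most $Cm^a$
neurons. The layer widths, the activations and the positions of the nonzero
weights can then be chosen in at most $\exp(Cm^a\ln m)$ ways. For each choice,
\eqref{eq:growth} with $N=m^d$ allows at most $\exp(Cm^a(\ln m)^2)$ patterns. It
follows that $m^d-1\le Cm^a(\ln m)^2$ for all large $m$, which contradicts $a<d$.
\end{proof}

\begin{remark}
If $0<\delta<1-1/d$, then $\mu=d+1/\delta$ is admissible in
Prop.~\ref{prop:lower}. Hence \cite[Thm.~5.1]{OS2024} holds as stated if and only
if $\delta\ge1-1/d$. The emulation of FE spaces in \cite{OS2024} is not affected.
The rate for $\delta<1$ enters there through the $hp$-error bound
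\cite[Prop.~2.2]{OS2024}, quoted from \cite{FS2020}. In the form quoted, that
bound must also fail for $\delta<1-1/d$.
\end{remark}

%=====================================================================
\section{Conclusions}
\label{sec:concl}
%=====================================================================

Exponential expression rates on weighted Gevrey classes follow from the two-sided
estimate \eqref{eq:sandwich} for penalized Taylor polynomials. For $\delta\ge1$,
the size $n^{1+\delta d}$ at accuracy $2^{-\theta n}$ is the product of three
counts: $n$ dyadic shells, $n^{(\delta-1)d}$ centers per shell and $n^d$
coefficients per center. For $\delta<1$ one Taylor polynomial suffices, and no NN
of logarithmic depth achieves a smaller exponent in the size bound.

The argument does not reprove the exact emulation of high-order FE spaces, which
is a separate result of \cite{OS2024}. The networks there also have features
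beyond those stated in the theorem: all their ReLU layers precede the ReLU$^2$
layers, and only their output layer depends on $u$. Ours have neither property,
and we make no claim about their stability in finite precision.

\end{document}
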